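# One Hop or the Diameter: Exact Depth Thresholds for Node Regression on Random Geometric Graphs with Erdős–Rényi Contamination

Claude

*Autonomous unpublished manuscript*

## Abstract

Laha, Liu and Austern showed that a graph attention network attains the oracle risk for errors-in-variables node regression on a random geometric graph, provided the Erdős–Rényi contamination is mild enough. We determine how far any graph neural network can extend this guarantee. Let the geometric degree, the contaminating degree and the dimension be about $n^\alpha$, $n^\gamma$ and $n^\delta$. For every depth $L$ we find an explicit exponent $\delta_L$ with an all-or-nothing property. If $\delta<\delta_L$, some network of depth $L$ attains the oracle risk. If $\delta>\delta_L$, no network of depth $L$ is asymptotically better than ignoring the graph, whatever its attention rule, width or computing power. Consequently, either one layer suffices or the depth must reach the diameter of the graph. For two layers and all $\delta<\alpha$, the constant $\rho^2/2$ in the known contamination condition can be replaced by $\rho$ and by nothing larger, where $\rho$ is the reliability of the covariates. The lower bound holds far beyond the radius at which neighbourhoods are trees, and even when the receptive field contains every node.

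## 1 Introduction

Attention lets a graph neural network (GNN) discount uninformative neighbours. When one attention rule fails, it is natural to try a better rule or to add layers, so that partly denoised features screen the edges more accurately. Lower bounds for particular architectures cannot say when these remedies run out. We answer this question for a model in which attention is known to help.

The model is that of Laha, Liu and Austern (2026). Node $i$ has a latent covariate $x_i\in\mathbb R^d$, a noisy copy $z_i$ and a response $y_i=x_i^\top\beta+\varepsilon_i$. It has about $n^\alpha$ geometric neighbours, whose latent covariates are aligned with $x_i$, and about $n^\gamma$ Erdős–Rényi (ER) neighbours. Let $\rho$ be the fraction of the variance of $z_i$ that comes from $x_i$. Those authors construct an attention network that attains the oracle prediction risk when

$$\gamma<\alpha+\tfrac{\rho^2}{2}(1-\alpha),\qquad (\log n)^3\ll d\ll n^{\min\{\alpha,1/3\}}.\tag{1}$$

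They also show that mean aggregation with bounded weights and odd Lipschitz activations fails when $\gamma>\alpha$. That lower bound says nothing about networks with attention.

We bound all networks of a given depth $L$ at once. For $d=n^{\delta+o(1)}$, the best risk jumps from the oracle value to the graph-free value at

$$\delta_L=\max\big\{\delta_\star,\ \min\{\alpha,\ \alpha-1+(L-1)\gamma\}\big\},\tag{2}$$

where $\delta_\star=\delta_\star(\alpha,\gamma,\rho)$ is explicit. The two terms reflect two mechanisms. Below $\delta_\star$, the covariates of a node's neighbours already determine its position. The second term requires the ball of radius $L-1$ to be so large that a typical node has more than $d$ geometric neighbours inside it. The lower bound shows that there is no third mechanism. In particular, gradual denoising over several layers never moves the threshold.

The difficulty is that cycles enter the receptive field at about half the diameter, so the usual coupling with a tree cannot reach (2). We instead move one latent vector along a direction chosen to preserve its most informative inner products. The remaining effect of the move is hidden among the ER edges. Comparing these edges with an independent ghost copy writes that effect as a sum of independent signs, however much the explored neighbourhoods overlap.

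In summary, we prove (i) an unconditional lower bound for every GNN of depth $L$ when $\delta>\delta_L$, and (ii) a matching upper bound when $\delta<\delta_L$. The matching predictors are not computationally efficient. Their role is to show that the lower bound is sharp.

**Notations.** We write $[n]=\{1,\dots,n\}$, $N_i$ for the neighbourhood of $i$, and $N(T)=\bigcup_{i\in T}N_i$. The symbol $\triangle$ denotes symmetric difference, $\|\cdot\|$ the Euclidean norm, and $a_+=\max\{a,0\}$.

## 2 Related work

**Message passing and attention.** Graph attention was introduced by Veličković et al. (2018). Fountoulakis et al. (2023) study its power and limits in contextual block models. The closest work to ours is Laha, Liu and Austern (2026), from which we take the model, the prediction problem and the two benchmark risks.

**Depth and locality.** Loukas (2020) identifies unrestricted message passing with local distributed computation and proves worst-case depth–width bounds. For sparse block models, the statistical power of local rules is studied by Kanade, Mossel and Schramm (2014), Montanari (2015), Baranwal, Fountoulakis and Jagannath (2023) and Baranwal (2026). Those analyses use tree-like neighbourhoods. The transition found here lies outside that regime.

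**Latent-position random graphs.** From the whole uncontaminated graph, latent vectors can be recovered up to rotation when $d\le n^{\alpha-o(1)}$ (Li and Schramm, 2023; Fernandez and Zhu, 2026). This exponent is optimal (Mao and Zhang, 2024) and agrees with the cap $\alpha$ in (2). Liu et al. (2022) and Du et al. (2026) control latent posteriors by cavity arguments in order to bound detection. These works involve neither node covariates nor a depth constraint.

**Sparse mixtures and tools.** The formula for $\delta_\star$ comes from the calculation behind detection boundaries for sparse Gaussian mixtures (Ingster, 1997; Donoho and Jin, 2004), in the heteroscedastic form of Cai, Jeng and Jin (2011). We also use the differentiation formula of Russo (1981), ghost samples (Vapnik and Chervonenkis, 1971), and disagreement minimization under label noise (Angluin and Laird, 1988).

## 3 Node regression on random graphs

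### 3.1 Graph distribution

The nodes are $[n]$ together with an unlabelled node $o=n+1$. The latent covariates $x_i\sim N(0,\sigma_x^2I_d)$ are independent. A pair is a geometric edge if $x_i^\top x_j\ge\sigma_x^2t\sqrt d$. Independently, each pair is an ER edge with probability $p$. Only the union of the two edge sets is observed.

### 3.2 Covariates and response distribution

Let $z_i=x_i+\eta_i$ and $y_i=x_i^\top\beta+\varepsilon_i$, with independent noises $\eta_i\sim N(0,\sigma_\eta^2I_d)$ and $\varepsilon_i\sim N(0,\sigma_\varepsilon^2)$, and with $\|\beta\|=O(1)$. We observe $Z=(z_i)_{i\le n+1}$ and $Y=(y_i)_{i\le n}$.

### 3.3 Asymptotic regime and parameters

Fix $\alpha,\gamma\in(0,1)$, $\delta>0$ and positive variances. Set

$$t=\sqrt{2(1-\alpha)\log n},\qquad p=n^{\gamma-1},\qquad d=n^{\delta+o(1)},\qquad \rho=\frac{\sigma_x^2}{\sigma_x^2+\sigma_\eta^2}.$$

**Problem statement.** We predict $y_o$ under squared loss. A *network of depth $L$* starts from $\xi_i^{(0)}=(i,z_i)$, computes

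$$\xi_i^{(\ell+1)}=\Psi_\ell\big(\xi_i^{(\ell)},\{\!\{\xi_j^{(\ell)}:j\in N_i\}\!\}\big),\qquad \ell=0,\dots,L-1,$$

and outputs a function of $\xi_o^{(L)}$. Double braces denote a multiset. All maps are arbitrary measurable functions and may depend on $(Z,Y)$. This includes every attention rule over neighbours, with any number of heads. Such networks belong to the following class.

**Definition 3.1.** A predictor is *$L$-local* if it is a function of $Z$, $Y$, independent randomness, and the lists $N_i$ of all nodes $i$ within distance $L-1$ of $o$. It may depend on all parameters, including $\beta$.

As in the lower bound of Laha, Liu and Austern, the weights may be fitted to all covariates and responses, but not to distant edges. The depth is fixed as $n\to\infty$. The oracle risk is $\sigma_\varepsilon^2$, and the best risk without the graph is

$$R_{\rm free}=\sigma_\varepsilon^2+\frac{\sigma_x^2\sigma_\eta^2}{\sigma_x^2+\sigma_\eta^2}\|\beta\|^2 .$$

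## 4 Main results

### 4.1 Prediction lower bound for all networks of a given depth

Put $\lambda=(1-\gamma)/(1-\alpha)$ and

$$\delta_\star=\begin{cases}\alpha, & \lambda\ge1-\rho,\\[1mm] \alpha-\dfrac1\rho\Big(\sqrt{(1-\rho)(1-\alpha)}-\sqrt{1-\gamma}\Big)^2, & \dfrac{1-\rho}{(1+\rho)^2}\le\lambda\le1-\rho,\\[3mm] 2\alpha-\gamma+\dfrac{2\rho}{1+\rho}(1-\alpha), & \lambda\le\dfrac{1-\rho}{(1+\rho)^2}.\end{cases}\tag{3}$$

Define $\delta_L$ by (2).

**Theorem 4.1.** *If $\delta>\delta_L$, then uniformly over $L$-local predictors $\hat y$,*

$$\mathbb E(y_o-\hat y)^2\ge R_{\rm free}-o(1).$$

To interpret (3), consider the nodes whose observed covariates lie about $at$ standard deviations along $x_o$. Among them, $o$ has about $n^{h_{\rm geo}(a)}$ geometric neighbours and $n^{h_{\rm ER}(a)}$ ER neighbours, where

$$h_{\rm geo}(a)=1-(1-\alpha)\Big(a^2+\frac{(1-\sqrt\rho\,a)_+^2}{1-\rho}\Big),\qquad h_{\rm ER}(a)=\gamma-(1-\alpha)a^2 .$$

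The squared geometric count, divided by the variance of the total count, has exponent $\min\{h_{\rm geo},2h_{\rm geo}-h_{\rm ER}\}$. Its maximum is $\delta_\star$, attained at a level $a_\star\in[\sqrt\rho,1)$ (Lemma E.1). To locate a direction in $\mathbb R^d$ from these counts, the ratio has to exceed $d$. Theorem 4.1 is proved in Appendix B.

### 4.2 Prediction algorithms for the unlabelled node

From now on we rescale $x_i$ and $z_i$ to have identity covariance, and absorb $\sigma_x$ into $\beta$. Let $V'=[\lfloor n/2\rfloor]$. The other labelled nodes are reserved for estimating $\beta$. For a set $K$ of nodes, let $\operatorname{av}(K)$ be $\sum_{i\in K}z_i$ rescaled to length $\sqrt d$, with $\operatorname{av}(\emptyset)=0$. Ties are broken by fixed rules.

**Algorithm 1 (one hop, for $\delta<\delta_\star$).**

1. Fix a $1/n$-net of the unit sphere with at most $(3n)^d$ points.
2. Find the net point $\hat\vartheta$ maximizing $C(\vartheta)=|\{j\in N_o\cap V':\vartheta^\top z_j\ge a_\star t\}|$.
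3. Return $\hat x=\sqrt d\,\hat\vartheta$.

Next suppose $\delta_\star\le\delta<\alpha$. Let $L$ be the least integer with $(L-1)\gamma>1+\delta-\alpha$. Choose $\epsilon>0$ with

$$1+\delta-\alpha<(L-1)\gamma-\epsilon<1,\tag{4}$$

and put $\epsilon'=\min\{\alpha,\epsilon\}/2$. Fix disjoint sets $V_1,\dots,V_L\subset V'$, the first of size $\lfloor n^{1-\epsilon}\rfloor$ and the others of size $\lfloor n/(4L)\rfloor$.

**Algorithm 2 ($L$ hops).**

1. **Seeds.** A seed is a subset $R$ of $N_o\cap V_1$ that omits at most $n^{\alpha-\epsilon'}$ of its elements. For each seed put $R_1=R$ and $R_\ell=N(R_{\ell-1})\cap V_\ell$. Let $H(R)=R_{L-1}$.
2. **Cleaning distant edges.** For each seed, consider the sets $\{(i,j)\in H(R)\times V_L:x_i'^\top x_j'\ge1\}$, where the $x'_i$ range over $\mathbb R^d$. Let $\hat G^R$ be the one closest in symmetric difference to the observed edges between $H(R)$ and $V_L$. Put $\hat x_j^R=\operatorname{av}\{i:(i,j)\in\hat G^R\}$ for $j\in V_L$.
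3. **Cleaning the edges at $o$.** Consider the sets $\{j\in V_L:x'^\top\hat x^R_j\ge1\}$, over all $x'\in\mathbb R^d$ and all seeds. Let $\hat C$ be the one closest to $N_o\cap V_L$.
4. Return $\hat x=\operatorname{av}(\hat C\cap N_o)$.

The ER neighbours of $o$ form a seed that is independent of $x_o$, which is what the analysis needs. This seed cannot be recognized in advance, so Step 3 selects among all seeds.

### 4.3 Prediction MSE guarantee

**Theorem 4.2.** *If $\delta<\delta_L$, there is a network of depth $L$, not depending on $\beta$, whose output satisfies $\mathbb E(y_o-\hat y)^2\to\sigma_\varepsilon^2$.*

The two theorems determine the depth that is needed. Let $D=\lfloor1/\gamma\rfloor+1$. With high probability this is the diameter of the ER graph (Bollobás, 1981), and hence an upper bound on the diameter of the observed graph.

**Corollary 4.3.** *If $\delta<\delta_\star$, one layer attains the oracle risk. If $\delta>\alpha$, no depth improves on $R_{\rm free}$. If $\delta_\star<\delta<\alpha$ and $(1+\delta-\alpha)/\gamma$ is not an integer, the least depth that attains the oracle risk is*

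$$L_{\min}=2+\Big\lfloor\frac{1+\delta-\alpha}{\gamma}\Big\rfloor\in\{D,D+1\},$$

*and no shallower network improves on $R_{\rm free}$. Every integer $L_{\min}\ge2$ occurs for some parameters.*

They also give the sharp form of the contamination condition in (1).

**Corollary 4.4.** *Suppose $(L-1)\gamma<1$, which always holds for $L\le2$. Networks of depth $L$ attain the oracle risk for every $\delta\in(0,\alpha)$ if and only if*

$$\gamma\le\alpha+\rho(1-\alpha).$$

The proofs are in Appendix B.

### 4.4 Auxiliary result on local information

Write $x_i=\sqrt\rho\,z_i+\kappa w_i$, where $\kappa=\sqrt{1-\rho}$ and $z_i,w_i$ are independent standard Gaussian vectors. Theorem 4.1 follows from the fact that the local view says almost nothing about a given coordinate of $w_o$.

**Lemma 4.5.** *Let $\delta>\delta_L$ and let $b$ be a deterministic unit vector. Let $\mathcal D$ consist of $Z$, $(b^\top x_i)_{i\ne o}$, and the lists $N_i$ of the nodes within distance $L-1$ of $o$. Then the total variation distance between the law of $(b^\top w_o,\mathcal D)$ and the product of its marginals tends to zero.*

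Appendix C proves a stronger statement by induction from the boundary of the receptive field towards $o$.

## 5 Numerical illustration

Take $\sigma_x=\sigma_\eta$, $\alpha=0.3$ and $\delta=0.2$. This dimension satisfies (1), and the contamination condition in (1) reads $\gamma<0.3875$. Evaluating (2) and (3) gives the following optimal limiting risks. No simulation is involved.

| Contamination | $L=1$ | $L=2$ | $L\ge3$ |
|---|---|---|---|
| $\gamma<13/15$ | oracle | oracle | oracle |
| $13/15<\gamma<9/10$ | graph-free | graph-free | oracle |
| $9/10<\gamma<1$ | graph-free | oracle | oracle |

In the middle row the graph has diameter two. A two-layer network therefore hears from every node and still gains nothing. The column $L=2$ also shows that the optimal risk is not monotone in the contamination, because ER edges enlarge the receptive field.

## 6 Discussion

We have located, at every fixed depth, the exponent at which the graph stops helping prediction. We do not treat the boundary $\delta=\delta_L$ or dimensions $d=n^{o(1)}$, and we make no claim that $\delta_L$ can be reached in polynomial time. It would be interesting to extend the lower bound to algorithms that choose adaptively which neighbour lists to read, and to networks with a limited number of weights trained on the whole graph.

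## A Model description and notations

We keep the rescaling of Section 4.2, under which $R_{\rm free}=\sigma_\varepsilon^2+\kappa^2\|\beta\|^2$. Put $u_{ij}=x_i^\top x_j/\sqrt d$ and $q=n^{\alpha-1}=e^{-t^2/2}$. Let $G_{ij}$ and $e_{ij}$ be the geometric and ER edge indicators, and let $A_{ij}=G_{ij}\vee e_{ij}$.

A quantity is *negligible* if it is $O(n^{-C})$ for every $C$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. We write $a\lesssim a'$ for $a\le n^{o(1)}a'$. For a random variable $X$, "$X\lesssim a'$ w.o.p." means that $X\le n^ca'$ w.o.p. for every fixed $c>0$. All estimates are uniform over node labels.

A standard normal variable exceeds $(1+o(1))t$ with probability $qn^{o(1)}$. Gaussian concentration and Chernoff bounds show that, w.o.p., for all $i\ne j$,

$$\big|\|x_i\|-\sqrt d\big|\le\log n,\qquad |u_{ij}|\le\log n,\qquad \sum_lG_{il}\lesssim n^\alpha,\qquad\sum_le_{il}\lesssim n^\gamma.\tag{5}$$

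Finally, set

$$Q(s)=\exp\Big(-\frac{(t-\sqrt\rho\,s)_+^2}{2\kappa^2}\Big),\qquad a_0=\frac{1-\kappa\sqrt\lambda}{\sqrt\rho},\qquad\tau=a_0t .$$

The function $Q$ is nondecreasing and $Q(\tau)=p$.

## B Key results

**Proof of Theorem 4.1.** We may assume $\beta\ne0$. Take $b=\beta/\|\beta\|$ and $U=b^\top w_o$. Condition on $(\varepsilon_i)_{i\le n}$ and on the predictor's own randomness. Then $\hat y$ is a function of the data $\mathcal D$ of Lemma 4.5. Since $y_o=\sqrt\rho\,\beta^\top z_o+\kappa\|\beta\|U+\varepsilon_o$, the risk equals

$$\sigma_\varepsilon^2+\kappa^2\|\beta\|^2\,\mathbb E\big(U-m(\mathcal D)\big)^2$$

for some function $m$. For fixed $M$, Lemma 4.5 gives, uniformly in $m$,

$$\mathbb E\big[(U-m(\mathcal D))^2\wedge M\big]\ge\inf_{a\in\mathbb R}\mathbb E\big[(U-a)^2\wedge M\big]-o(1)=\mathbb E[U^2\wedge M]-o(1).$$

The equality holds because the normal density is symmetric and unimodal. Let $M\to\infty$. ∎

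**Proof of Theorem 4.2.** Work in the graph induced on $V'\cup\{o\}$. Let $\mathcal V$ consist of the neighbour lists within distance $L-1$ of $o$ and the covariates within distance $L$. A network that forwards everything it receives delivers $\mathcal V$ to $o$ in $L$ layers.

By Proposition D.1 or D.4, some function $\hat x$ of $\mathcal V$ satisfies $\|\hat x\|\le\sqrt d$ and $\|\hat x-x_o\|=o_{\mathbb P}(\sqrt d)$. By uniform integrability, $\bar x=\mathbb E[x_o\mid\mathcal V]$ satisfies

$$\mathbb E\|\bar x-x_o\|^2\le\mathbb E\|\hat x-x_o\|^2=o(d).$$

The law of $(\bar x,x_o)$ is invariant under simultaneous rotations. Hence $\mathbb E(\bar x-x_o)(\bar x-x_o)^\top=o(1)I_d$. Also $\mathbb E\bar x\bar x^\top\preceq I_d$.

Let $\hat\beta$ be the average of $y_iz_i/\sqrt\rho$ over $i\in[n]\setminus V'$. It is unbiased, it is independent of $(\bar x,x_o)$, and $\mathbb E\|\hat\beta-\beta\|^2=O(d/n)$. So $\hat y=\bar x^\top\hat\beta$ has risk $\sigma_\varepsilon^2+o(1)\|\beta\|^2+O(d/n)$. Since $\delta<\delta_L\le\alpha<1$, the claim follows. ∎

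**Proof of Corollaries 4.3 and 4.4.** By Lemma E.1(i), $\delta_\star\le\alpha$, with equality exactly when $\lambda\ge1-\rho$. This condition is $\gamma\le\alpha+\rho(1-\alpha)$. If $(L-1)\gamma<1$, the second term in (2) is below $\alpha$, and Corollary 4.4 follows.

The three cases of Corollary 4.3 are read off from (2). In the intermediate case $\gamma>\alpha$, so $1-\gamma<1+\delta-\alpha<1$. This gives $L_{\min}\in\{D,D+1\}$. Section 5 exhibits $L_{\min}=2$. For $k\ge2$, take $\gamma=1/k$, take $\alpha$ and $\rho$ small, and take $\delta$ just below $\alpha$. Then $L_{\min}=k+1$. ∎

## C Lemmas required for proof of Theorem 4.1

Throughout this appendix $\delta>\delta_L$, so $\nu=n^{((\delta_L)_+-\delta)/2}$ is a negative power of $n$.

### C.1 Smoothing, ghost edges and records

Fix a smooth nondecreasing function $g$ with $g=0$ below $t-n^{-3}$, $g=1$ above $t$, and $g'\le2n^3$. In this appendix the $G_{ij}$ are conditionally independent Bernoulli$(g(u_{ij}))$ variables. Since $u_{ij}$ has a bounded density, this graph can be coupled to equal the original one with probability $1-O(1/n)$. The bounds (5) still hold.

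Let $(e'_{ij})$ be an independent copy of $(e_{ij})$, the *ghost edges*. The *triple* of a pair is $(G_{ij},e_{ij},e'_{ij})$. Let $N^+(T)$ be the set of nodes joined to $T$ by a nonzero triple.

A *chain* is a deterministic tuple $\mathbf v=(v_0,\dots,v_k)$ of distinct nodes with $v_0=o$ and $0\le k\le L$. Its nodes need not be adjacent. Write $v=v_k$, and write $\mathbf vj$ for the chain extended by $j$. Define

$$T_0=\{o\},\qquad T_i=T_{i-1}\cup N^+(T_{i-1})\cup\{v_i\}\quad(1\le i\le k),$$

except that the term $N^+(T_{i-1})$ is omitted when $i=L$. The chain is *admissible* if $v_i\notin T_{i-1}$ for $1\le i\le k$. Let $S$ be the set $T_k$ computed with the node $v$ deleted from the model. Thus $S$ contains $v_0,\dots,v_{k-1}$, and $S=\emptyset$ if $k=0$.

The *record* $\mathcal D_{\mathbf v}$ is a dummy symbol if $\mathbf v$ is not admissible. Otherwise it consists of:

- (a) $Z$ and $(b^\top x_i)_{i\ne o}$;
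- (b) the set $S$, the vectors $x_i$ for $i\in S$, and the triples of all pairs that meet $S$;
- (c) the neighbour lists in $A$ of all nodes within $A$-distance $L-k-1$ of $T_k$ (none if $k=L$).

When $k\ge1$, the pair $\{v_{k-1},v\}$ is *masked*: its triple is replaced by $(0,0,0)$ in (b) and (c).

Put $\theta=b$ if $k=0$. Otherwise let $\theta$ be the unit vector along the projection of $x_{v_{k-1}}$ onto $b^\perp$. Set $U_{\mathbf v}=\theta^\top w_v$, a standard normal variable.

**Lemma C.1.**

1. *$S$ depends only on nodes other than $v$ and on pairs not containing $v$. If $j\notin S\cup\{v\}$, deleting $j$ as well leaves $S$ unchanged. If $\mathbf v$ is admissible, then $T_k=S\cup\{v\}$. W.o.p., $|S|q\lesssim n^{\delta_L}$.*
2. *$\mathcal D_{\mathbf v}$ does not depend on the masked triple. For $j\notin S\cup\{v\}$, it depends on the triple of $\{v,j\}$ only through $A_{vj}$, and not at all if $k=L$ or $\mathbf v$ is inadmissible.*
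3. *Let $k<L$ and $j\notin\mathbf v$. Then $\mathbf vj$ is admissible exactly when $\mathbf v$ is admissible and $j\notin S$. In that case $\mathcal D_{\mathbf vj}$ determines $x_v$, $U_{\mathbf v}$, and the two values taken by $\mathcal D_{\mathbf v}$ when $A_{vj}$ is set to $0$ and to $1$.*

*Proof.* Let $T_i^\circ$ be the sets computed with $v$ deleted, empty for $i<0$. The two recursions agree until $v$ enters. So $\mathbf v$ is admissible exactly when $v_i\notin T^\circ_{i-1}$ for $1\le i<k$ and all triples between $v$ and $T^\circ_{k-2}$ vanish. The first condition forces $T^\circ_{k-2}\subset S\setminus\{v_{k-1}\}$. Deleting a node that never enters the recursion has no effect. These facts give the structural claims in parts 1 and 2, and the first claim in part 3.

At most $L-1$ expansion steps occur. By (5), which also applies to ghost edges, $|S|\lesssim n^{\min\{1,(L-1)\gamma\}}$ w.o.p. when $\gamma>\alpha$. When $\gamma\le\alpha$ we have $\delta_L=\alpha$, and $|S|\le n$ suffices.

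For the rest of part 3, item (b) of $\mathcal D_{\mathbf vj}$ contains the latent vectors of $T_k$ and all triples meeting $T_k$, except that of $\{v,j\}$. This suffices if $k=L-1$. Suppose $k<L-1$, and fix either value of $A_{vj}$. A node outside $T_k$ within distance $L-k-1$ of $T_k$ is joined to $T_{k+1}$ by a path of length at most $L-k-2$ that avoids $T_k$. Its list therefore appears in item (c) of $\mathcal D_{\mathbf vj}$, apart from the entry $A_{vj}$. ∎

### C.2 The induction

**Proposition C.2.** *Let $U'\sim N(0,1)$ be independent of everything else. Uniformly over chains and over measurable $f$ with values in $[0,1]$,*

$$\mathbb Ef(U_{\mathbf v},\mathcal D_{\mathbf v})=(1+o(1))\,\mathbb Ef(U',\mathcal D_{\mathbf v})+\text{negligible}.$$

The case $k=0$, together with the coupling above, is Lemma 4.5.

*Proof.* We use downward induction on $k$, starting from $k=L$. Write $U=U_{\mathbf v}$. Let $J$ be the set of all nodes other than $v$ and, if $k\ge1$, $v_{k-1}$.

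**Step 1: a direction that preserves the informative pairs.** Let $W=\operatorname{span}\{\theta,b\}^\perp$, with orthogonal projection $P_W$, and let $\varsigma=(\log n)^{-2}$. Using a new standard Gaussian vector $w'$, define $\zeta$ and $\tilde x$ by

$$\zeta=P_W\big(\varsigma w_v+\sqrt{1-\varsigma^2}\,w'\big),\qquad x_v=\tilde x+\kappa U\theta+\kappa\varsigma\zeta .$$

Let $\mathcal B$ be generated by $z_v$, $\tilde x$, and all node and pair variables not involving $v$. Given $\mathcal B$, the variables $U$ and $\zeta$ are independent standard Gaussians on $\mathbb R$ and $W$. Given only the variables not involving $v$, the vector $\tilde x$ is centred Gaussian with covariance at most $I_d$. The pairs $(x_j,z_j)_{j\in J}$ are independent of $(\theta,\tilde x,U,\zeta)$.

Put $s_j=x_v^\top z_j/\sqrt d$. Let $\tilde u_j$ and $\tilde s_j$ be $u_{vj}$ and $s_j$ with $\tilde x$ in place of $x_v$. W.o.p. $\|x_v-\tilde x\|\le3\varsigma\sqrt d$. Hence, w.o.p., $\|\tilde x\|=(1+o(1))\sqrt d$ and

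$$|\tilde u_j-u_{vj}|\le1,\qquad|\tilde s_j-s_j|\le1,\qquad|\theta^\top x_j|\le\log n\qquad(j\in J).\tag{6}$$

Define the $\mathcal B$-measurable set

$$F=\{j\in J:\ \tilde u_j\ge t-2,\ \text{and either } j\in S\text{ or }\tilde s_j\ge\tau-1\}.$$

We claim that $|F|\lesssim1+n^{\delta_L}$ w.o.p. Given $\tilde x$, the number of $j$ with $\tilde u_j\ge t-2$ and $\tilde s_j\ge\tau-1$ is binomial. Its mean is $\lesssim n^{\delta_\star}$ by Lemma E.1(ii), so a Chernoff bound handles these nodes.

For $F\cap S$, condition on the variables not involving $v$, and suppose they satisfy (5). For fixed $r$, any $r$ distinct nodes have $\|\sum_ix_{j_i}\|^2\le(1+o(1))rd$. Therefore

$$\mathbb P\big(\tilde u_{j_1},\dots,\tilde u_{j_r}\ge t-2\big)\le\mathbb P\Big(\tilde x^\top\sum_ix_{j_i}\ge r(t-2)\sqrt d\Big)\lesssim q^r .$$

So the $r$-th factorial moment of $|F\cap S|$ is $\lesssim(|S|q)^r$. Markov's inequality with arbitrary $r$ and Lemma C.1 prove the claim.

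Let $c$ be the shortest vector in $W$ with $c^\top x_j=\theta^\top x_j$ for all $j\in F$. Set $c=0$ if there is no such vector of norm at most one. We use Lemma E.2(i) and a union bound over the $e^{O(d/\log n)}$ subsets of $J$ of size at most $d/\log^2n$. W.o.p., the vectors $P_Wx_j$ indexed by any such subset have least singular value at least $\sqrt d/2$. So w.o.p. the equations for $c$ are solved, and

$$\|c\|\le2\log n\,\sqrt{|F|/d}\lesssim\nu.\tag{7}$$

If $j\in J\setminus(S\cup F)$, then $c$ equals the vector computed with $j$ deleted. That vector has norm at most one and is independent of $x_j$. So w.o.p. $|c^\top x_j|\le\log n$ for all such $j$.

Put $\phi_j=\kappa(\theta-c)^\top x_j/\sqrt d$, which w.o.p. vanishes on $F$. By (6), w.o.p. every $j\in J\setminus F$ with $g'(u_{vj})\ne0$ satisfies $j\notin S$ and $s_j\le\tau$. We conclude that, w.o.p., for all $j\in J$,

$$g'(u_{vj})\phi_j=\psi_j:=g'(u_{vj})\phi_j\,\mathbf 1\Big\{j\notin S,\ s_j\le\tau,\ |\phi_j|\le\frac{2\log n}{\sqrt d}\Big\}.\tag{8}$$

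**Step 2: differentiation.** For now let $f=f(\mathcal D_{\mathbf v})\in[0,1]$ depend on the record only, and put $\pi(u)=\mathbb E[f\mid U=u]$. Item (a) is $\mathcal B$-measurable, since $b^\top x_v=b^\top\tilde x$ when $k\ge1$. Thus $(U,\zeta)$ affects the record only through $(G_{vj})_{j\in J}$. It follows that

$$\mathbb E[f\mid\mathcal B,U,\zeta]=\Gamma(x_v),$$

where $\Gamma(x)$ is multilinear in $\big(g(x^\top x_j/\sqrt d)\big)_{j\in J}$, with $\mathcal B$-measurable coefficients. Its gradient is bounded by $2n^3\sum_j\|x_j\|/\sqrt d$. Hence $\pi$ is continuously differentiable, with $\pi'(u)=\kappa\,\mathbb E[\theta^\top\nabla\Gamma(x_v)\mid U=u]$.

Split $\theta=c+(\theta-c)$. Apply Gaussian integration by parts in $\zeta$ to the first part, and differentiate directly in the second. With $\Delta_jf=f|_{G_{vj}=1}-f|_{G_{vj}=0}$, we get

$$\pi'(U)=\mathbb E\Big[f\,\frac{c^\top\zeta}{\varsigma}+\sum_{j\in J}g'(u_{vj})\phi_j\,\Delta_jf\ \Big|\ U\Big].\tag{9}$$

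Below, $\approx$ means equality up to an error bounded by a function of $U$ that has negligible mean and does not depend on $f$. All terms have polynomially bounded second moments, and none of the exceptional events depends on $f$. By Cauchy–Schwarz, we may therefore substitute identities that hold w.o.p. In particular, (8) lets us replace $g'(u_{vj})\phi_j$ by $\psi_j$ in (9).

**Step 3: hiding the remaining pairs among the ER edges.** We construct coefficients $\mu_j$, not depending on $f$, such that

$$\mathbb E[\psi_j\Delta_jf\mid U]\approx\mathbb E\Big[f\,\mu_j\,\frac{e_{vj}-e'_{vj}}{p}\ \Big|\ U\Big].\tag{10}$$

If $k=L$, then $\psi_j\Delta_jf=0$ by Lemma C.1(2), and we take $\mu_j=0$. Thus the base case uses no induction hypothesis. We also take $\mu_j=0$ for $j\in\mathbf v$, since then $j\in S$ and $\psi_j=0$. Assume now that $k<L$ and $j\notin\mathbf v$.

For $i\ne v$ write

$$m_i=e_{vi}+e'_{vi},\qquad e_{vi}-e'_{vi}=\chi_i\mathbf 1\{m_i=1\}.$$

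Here the $\chi_i$ are independent uniform signs, independent of the $m_i$ and of all other variables.

Let $\mathcal H_j$ be $\mathcal D_{\mathbf vj}$ with each unmasked $(e_{vi},e'_{vi})$ replaced by $m_i$, and with the edges at $v$ erased from item (c). Admissibility and the sets $T_i$ do not depend on the signs. Whenever item (c) is present, $T_{k+1}$ contains all neighbours of $v$, so the edges at $v$ do not affect distances from $T_{k+1}$. Therefore:

- $\mathcal H_j$ is a function of $\mathcal D_{\mathbf vj}$ that depends neither on the signs nor on the triple of $\{v,j\}$;
- $\mathcal H_j$ and $(\chi_i)_{i\ne j}$ together determine $\mathcal D_{\mathbf vj}$.

Let $I_j$ be the $\mathcal H_j$-measurable event that $\mathbf vj$ is admissible, that $s_j\le\tau$, and that $\big|\|x_v\|-\sqrt d\big|$, $|b^\top x_v|$ and $|b^\top w_j|$ are at most $\log n$. On $I_j$,

$$u_{vj}=\big(\sqrt\rho\,s_j+o(1)\big)+\big(\kappa+o(1)\big)U_{\mathbf vj},\tag{11}$$

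and both coefficients are $\mathcal H_j$-measurable.

The induction hypothesis has the following consequence. If $0\le h\le2n^3$, then w.o.p.

$$\mathbb E[h(U_{\mathbf vj},\mathcal H_j)\mid\mathcal H_j]\le2\,\mathbb E[h(U',\mathcal H_j)\mid\mathcal H_j]+n^{-2}.$$

Indeed, let $B$ be the event that this fails. Applying the hypothesis to $h\mathbf 1_B/(2n^3)$ shows that $n^{-2}\mathbb P(B)$ is negligible.

We use this for $g'(u_{vj})\mathbf 1_{I_j}$ and $g(u_{vj})\mathbf 1_{I_j}$, through (11). The function $g'$ is a probability density supported on $[t-n^{-3},t]$, and $t-\sqrt\rho\,s_j\ge\kappa\sqrt\lambda\,t$ on $I_j$. So both Gaussian integrals are $O(Q(s_j)^{1-o(1)})$, which is $\lesssim Q(s_j)+n^{-2}$. Also $Q(s_j)\le p$. Hence there is an $\mathcal H_j$-measurable event $I'_j\subset I_j$, with $\mathbb P(I_j\setminus I_j')$ negligible, on which

$$\mathbb E[g'(u_{vj})\mid\mathcal H_j]\lesssim Q(s_j)+n^{-2},\qquad\mathbb E[G_{vj}\mid\mathcal H_j]\le\tfrac12 .$$

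Define

$$\mu_j=\mathbf 1_{I'_j}\frac{\mathbb E[\psi_j\mid\mathcal H_j]}{1-\mathbb E[G_{vj}\mid\mathcal H_j]},\qquad\text{so that}\qquad|\mu_j|\lesssim\frac{Q(s_j)+n^{-2}}{\sqrt d}\,\mathbf 1\{s_j\le\tau\}.\tag{12}$$

Let $D_j=f|_{A_{vj}=1}-f|_{A_{vj}=0}$ if $\mathbf vj$ is admissible, and $D_j=0$ otherwise. By Lemma C.1, $\psi_j\Delta_jf=(1-e_{vj})\psi_jD_j$, and w.o.p. this vanishes outside $I'_j$. On $I_j'$, both $D_j$ and $U$ are functions of $\mathcal H_j$ and the signs. The signs are independent of $(\mathcal H_j,\psi_j,G_{vj})$. Averaging over $e_{vj}$ and then conditioning on $\mathcal H_j$ and the signs gives

$$\mathbb E[\psi_j\Delta_jf\mid U]\approx(1-p)\,\mathbb E[\mathbf 1_{I'_j}\psi_jD_j\mid U]=(1-p)\,\mathbb E[\mu_j(1-G_{vj})D_j\mid U].$$

Finally, $\mu_j$ does not depend on $(e_{vj},e'_{vj})$. On $I_j'$, the average of $f\,(e_{vj}-e'_{vj})$ over these two bits is $p(1-p)(1-G_{vj})D_j$. This proves (10).

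**Step 4: the score is small.** By (9) and (10),

$$\pi'(U)\approx\mathbb E[f\,\Xi\mid U],\qquad\Xi=\frac{c^\top\zeta}{\varsigma}+\frac1p\sum_{j\in J}\chi_j\,\mu_j\mathbf 1\{m_j=1\}.$$

By (7), the first term has absolute value $\lesssim\nu$ w.o.p. No $\mu_j$ depends on any sign. Given everything except the signs, the second term is therefore a Rademacher sum. By (12), its variance is

$$\lesssim\frac1d\Big(1+\sum_{j\in J}\frac{Q(s_j)^2}{p^2}\mathbf 1\{m_j=1,\ s_j\le\tau\}\Big).$$

Given $x_v$, the summands are independent and lie in $[0,1]$. When $x_v$ satisfies (5), their total mean is $\lesssim n^{\delta_\star}$ by Lemma E.1(ii). Bernstein's inequality shows that the variance is $\lesssim\nu^2$ w.o.p. Hoeffding's inequality then gives $|\Xi|\le\sqrt\nu$ w.o.p. Since $f\ge0$, for almost every $u$,

$$|\pi'(u)|\le\sqrt\nu\,\pi(u)+\operatorname{err}(u),\tag{13}$$

where $\operatorname{err}\ge0$ does not depend on $f$ and $\mathbb E\operatorname{err}(U)$ is negligible.

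**Step 5: integration.** Fix $K$. On $|u|\le K\sqrt{\log n}$ the normal density is at least $n^{-K^2}$ for large $n$, so the integral of $\operatorname{err}$ over this interval is negligible. By (13) and Grönwall's inequality, for all $u,u'$ in the interval and all large $n$,

$$\pi(u)\le(1+\nu^{1/3})\,\pi(u')+\text{negligible},$$

uniformly in $f$.

For a general $f(u,\mathcal D)$, let $\pi_u$ be the function $\pi$ associated with $f(u,\cdot)$. The two expectations in the proposition are $\mathbb E\pi_U(U)$ and $\mathbb E\pi_U(U')$. The last display compares them in both directions, with an additional error $O(n^{-K^2/2})$ from outside the interval. Since $K$ is arbitrary, the induction is complete. ∎

## D Lemmas required for proof of Theorem 4.2

### D.1 One hop

**Proposition D.1.** *If $\delta<\delta_\star$, Algorithm 1 gives $\|\hat x-x_o\|=o_{\mathbb P}(\sqrt d)$.*

*Proof.* Condition on $x_o$ with $\big|\|x_o\|-\sqrt d\big|\le\log n$. Write $h_{\rm geo}$ and $h_{\rm ER}$ for their values at $a_\star$. The count $C(\vartheta)$ is binomial with mean $M_0+M(r)$, where $r=\sqrt\rho\,\vartheta^\top x_o/\|x_o\|$. Here $M_0\le n^{h_{\rm ER}}$ comes from the ER edges and does not depend on $\vartheta$, while

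$$M(r)=|V'|(1-p)\,\mathbb P\big(X'\ge t\sqrt d/\|x_o\|,\ Z'\ge a_\star t\big)$$

for standard normals $X',Z'$ with correlation $r$.

By Slepian's inequality $M$ is nondecreasing. By Lemma E.1(iii), the net point nearest to $x_o/\|x_o\|$ has $M=n^{h_{\rm geo}+o(1)}$. For any fixed positive angle, all points at least that far from $x_o/\|x_o\|$ have $M\le n^{h_{\rm geo}-c}$ for some $c>0$.

By Bernstein's inequality and a union bound over the net, w.o.p. all counts deviate from their means by

$$\lesssim\sqrt{d\,(n^{h_{\rm ER}}+n^{h_{\rm geo}})}+d .$$

This is polynomially smaller than $n^{h_{\rm geo}}$, because $\delta<\min\{h_{\rm geo},2h_{\rm geo}-h_{\rm ER}\}$. Hence the angle between $\hat\vartheta$ and $x_o$ tends to zero in probability. ∎

### D.2 Several hops

**Lemma D.2.** *Let $G$ be a subset of a finite set $\Omega$, and let $\mathcal C$ be a family of subsets of $\Omega$. Let $E$ contain each element independently with probability $p\le1/10$. If $\hat C\in\mathcal C$ minimizes $|C\triangle(G\cup E)|$, then*

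$$\mathbb E|\hat C\triangle G|\le2\min_{C\in\mathcal C}|C\triangle G|+2\log|\mathcal C| .$$

*Proof.* Put $B=C\triangle G$. The difference $|C\triangle(G\cup E)|-|G\triangle(G\cup E)|$ lies between $|B|-2|B\cap E|$ and $|B|$. Hence

$$\tfrac12|\hat C\triangle G|\le\min_C|B|+\max_C\big(2|B\cap E|-\tfrac12|B|\big).$$

Each variable in the maximum has exponential moment $\big(e^{-1/2}(1+p(e^2-1))\big)^{|B|}\le1$. So the maximum has mean at most $\log|\mathcal C|$. ∎

**Lemma D.3.** *Fix $c>0$ and put $c'=\min\{c,\delta\}/3$. Let $H$ be a deterministic set of nodes with $|H|q\ge n^cd$. Let $j\notin H$ and $K_j=\{i\in H:G_{ij}=1\}$. W.o.p., every set $K$ of nodes with $|K\triangle K_j|\le n^{-c}|H|q$ satisfies $\|\operatorname{av}(K)-x_j\|\le n^{-c'}\sqrt d$.*

*Proof.* W.o.p. $|K_j|=|H|qn^{o(1)}$. Condition on $x_j$ and $K_j$. The component of $\sum_{i\in K_j}z_i$ along $x_j$ is at least $(1-o(1))\sqrt\rho\,t|K_j|$ plus an $N(0,\kappa^2|K_j|)$ variable. It thus exceeds $|K_j|$ w.o.p. The orthogonal component is unaffected by the conditioning on $K_j$, and has norm at most $2\sqrt{|K_j|d}$ w.o.p.

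Gaussian concentration and a union bound show that, w.o.p., every set $K'$ satisfies

$$\Big\|\sum_{i\in K'}z_i\Big\|\le2\sqrt{|K'|d}+2|K'|\sqrt{\log n}.$$

Apply this to $K\setminus K_j$ and $K_j\setminus K$. The angle between $\operatorname{av}(K)$ and $x_j$ is then $\lesssim n^{-c/2}$. Their lengths differ by at most $\log n$, by (5). ∎

**Proposition D.4.** *If $\delta_\star\le\delta<\alpha$, Algorithm 2 gives $\|\hat x-x_o\|=o_{\mathbb P}(\sqrt d)$. It uses only neighbour lists and covariates of nodes within distance $L-1$ of $o$.*

*Proof.* The second claim holds because each $R_\ell$ lies within distance $\ell$ of $o$. Since $\delta_\star<\alpha$, we have $\gamma>\alpha$. The minimality of $L$ and (4) give $\epsilon<\gamma$. Put $m=n^{(L-1)\gamma-\epsilon}$. Choose $c>0$ so small that $mq\ge n^{3c}d$ and $3c\le\min\{\gamma-\alpha,\epsilon'\}$.

*A good seed.* Let $R^*=\{i\in V_1:e_{oi}=1\}$. The expected number of geometric neighbours of $o$ in $V_1$ is $\lesssim n^{\alpha-\epsilon}$, so $R^*$ is a seed with probability $1-o(1)$. Define $H^*=H(R^*)$, $\hat G=\hat G^{R^*}$ and $\hat x_j=\hat x_j^{R^*}$ whether or not it is a seed.

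Let $H^\circ\subset H^*$ be the set reached using ER edges only. It is independent of all covariates. By Chernoff bounds, the $\ell$-th ER layer has size $\Theta(n^{\ell\gamma-\epsilon})$ w.o.p., where (4) ensures that no layer saturates. So $|H^\circ|=\Theta(m)$. Each node of $H^*\setminus H^\circ$ ends a path from $R^*$ that uses a geometric edge. By (5), $|H^*\setminus H^\circ|\lesssim mn^{\alpha-\gamma}$ w.o.p.

*Step 2 of the algorithm.* The family searched contains the true geometric graph on $H^*\times V_L$. Its size has logarithm $O(nd\log n)$ by Lemma E.2(ii). Apply Lemma D.2, conditionally on everything except the ER edges between $V_{L-1}$ and $V_L$. In expectation, $\hat G$ misclassifies $\lesssim nd$ pairs.

The covariates in $V_L$ are independent of $H^*$ and its covariates. So the expected number of geometric edges between $H^*\setminus H^\circ$ and $V_L$ is $\lesssim nqmn^{\alpha-\gamma}$. Both expectations are $\lesssim n^{1-3c}mq$.

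Call $j\in V_L$ *good* if $\|\hat x_j-x_j\|\le n^{-c'}\sqrt d$. By Markov's inequality and Lemma D.3 with $H=H^\circ$, the expected number of nodes that are not good is $\lesssim n^{1-2c}$.

*Step 3 of the algorithm.* Let

$$K_o=\{j\in V_L:G_{oj}=1\},\qquad C^*=\{j\in V_L:x_o^\top\hat x_j\ge t\sqrt d\}.$$

The vector $x_o$ is independent of $(x_j,\hat x_j)_{j\in V_L}$, and we condition on the latter. Apart from a negligible event, a good $j$ can lie in $C^*\triangle K_o$ only if $|u_{oj}-t|\le n^{-c'}\log n$. This has probability $\lesssim n^{-c'}q$. Any other $j$ lies in $C^*\cup K_o$ with probability $\lesssim q$. Hence $\mathbb E|C^*\triangle K_o|\lesssim n^{\alpha-c'}$.

The family in Step 3 contains $C^*$ whenever $R^*$ is a seed. By Lemma E.2(ii), its size has logarithm $\lesssim d+n^{\alpha-\epsilon'}\lesssim n^{\alpha-3c}$. Neither this family nor $K_o$ depends on $(e_{oj})_{j\in V_L}$. Lemma D.2 and Markov's inequality give $|\hat C\triangle K_o|\le n^{\alpha-c'/2}$ with probability $1-o(1)$.

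Intersecting $\hat C$ with $N_o\supset K_o$ cannot increase this difference. Lemma D.3, with $H=V_L$, $j=o$ and $c'/3$ in place of $c$, completes the proof. ∎

## E Repeatedly used toolkits

**Lemma E.1.**

*(i) The function $\min\{h_{\rm geo},2h_{\rm geo}-h_{\rm ER}\}$ equals its first argument for $a\ge a_0$ and its second for $a\le a_0$. Its maximum is $\delta_\star$, attained at the median $a_\star$ of $\sqrt\rho$, $a_0$ and $2\sqrt\rho/(1+\rho)$. Moreover $\delta_\star\le\alpha$, with equality exactly when $\lambda\ge1-\rho$.*

*(ii) Let $(X',Z')$ be centred Gaussian with variances $1+o(1)$ and correlation $\sqrt\rho$. Then*

$$n\,\mathbb P(X'\ge t-2,\ Z'\ge\tau-1)\lesssim n^{\delta_\star},\qquad\frac np\,\mathbb E\big[Q(Z')^2\mathbf 1\{Z'\le\tau\}\big]\lesssim n^{\delta_\star}.$$

*(iii) For standard normals with correlation $r\in[0,\sqrt\rho]$, we have $n\,\mathbb P(X'\ge(1+o(1))t,\ Z'\ge a_\star t)=n^{\Lambda(r)+o(1)}$. Here $\Lambda$ is continuous and strictly increasing, and $\Lambda(\sqrt\rho)=h_{\rm geo}(a_\star)$.*

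*Proof.* (i) We have $n^{h_{\rm geo}(a)-h_{\rm ER}(a)}=Q(at)/p$, which gives the first claim. Both arguments of the minimum are strictly concave. The first peaks at $\sqrt\rho$, with value $\alpha$. The second peaks at $2\sqrt\rho/(1+\rho)\in(\sqrt\rho,1)$, with value $2\alpha-\gamma+2\rho(1-\alpha)/(1+\rho)$. So the minimum peaks at the stated median.

Now $a_0\le\sqrt\rho$ exactly when $\lambda\ge1-\rho$, and $a_0\ge2\sqrt\rho/(1+\rho)$ exactly when $\lambda\le(1-\rho)/(1+\rho)^2$. Between these cases, substitute $a_0$ into

$$h_{\rm geo}(a)=\alpha-(1-\alpha)\frac{(a-\sqrt\rho)^2}{1-\rho}\qquad(a\le1/\sqrt\rho).$$

This gives (3). If $\lambda<1-\rho$, then $a_\star>\sqrt\rho$ and $\delta_\star\le h_{\rm geo}(a_\star)<\alpha$.

(ii) Condition on $Z'=at$ and apply the Gaussian tail bound to $X'$. By Laplace's method, the exponents of the two quantities are at most $\max_{a\ge a_0}h_{\rm geo}(a)$ and $\max_{a\le a_0}(2h_{\rm geo}-h_{\rm ER})(a)$. Both are at most $\delta_\star$ by (i).

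(iii) The large-deviation rate is the minimum of $(x^2-2rxz+z^2)/(1-r^2)$ over $x\ge1$ and $z\ge a_\star$. Since $r\le a_\star<1$, it is attained at the corner. Thus

$$\Lambda(r)=\alpha-(1-\alpha)\frac{(a_\star-r)^2}{1-r^2},\qquad\Lambda'(r)=\frac{2(1-\alpha)(a_\star-r)(1-ra_\star)}{(1-r^2)^2},$$

and $\Lambda'(r)>0$ for $r<a_\star$. ∎

**Lemma E.2 (cited).**

*(i) (Davidson and Szarek, 2001.) For $k\le m$, a $k\times m$ standard Gaussian matrix has least singular value at least $\sqrt m-\sqrt k-s$ with probability at least $1-e^{-s^2/2}$.*

*(ii) (Warren, 1968; Pollack and Roy, 1993.) Any $M$ real polynomials of degree at most two in $K$ variables realize at most $(CM)^K$ sign patterns in $\{-,0,+\}^M$, where $C$ is an absolute constant.*
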